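# Semidefinite lifts of the polyhedral tensor hierarchy in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cone $\mathcal T_n^r$ at level $r$ of Dong's polyhedral hierarchy for the completely positive cone is described by a nonnegative symmetric tensor. For fixed $n$ this tensor has $\Theta(r^{n-1})$ distinct entries. We show that its sign conditions can be replaced, without changing the cone, by one explicit linear matrix inequality of order $O_n(r^{(n-1)/2})$. We then show that this exponent is optimal up to $O(\sqrt n)$: every exact semidefinite lift of $\mathcal T_n^r$ has order $\Omega_n(r^{n/2-14\sqrt n})$. A second bound, $\Omega_n(r^{n/4-19})$, is a positive power of $r$ for all $n\ge 77$. As an application, in every fixed dimension $d\ge76$, no semidefinite formulation of size polynomial in $\log L$ is exact for all convex quadratic objectives on $\{0,\dots,L-1\}^d$.

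**Keywords:** Completely positive cone, Symmetric tensor, Semidefinite lift, Integer quadratic programming

**Mathematics Subject Classification:** 90C22, 90C10, 52B12, 11P55

## 1 Introduction

The *completely positive cone* is the convex hull of the matrices $xx^T$ with $x\in\mathbb R^n_+$, and its dual is the *copositive cone*. Many hard problems are linear programs over these cones [dKP02, Bur09], so in computations they are replaced by hierarchies of tractable cones. The simplest is the polyhedral hierarchy $\mathcal C_n^r$ inside the copositive cone [dKP02, BK02]. Dong [Don13] proved that its dual cones are
$$\mathcal T_n^r=\{\mathbf{Collapse}(Z): Z\text{ a symmetric tensor of order } r+2\text{ and dimension } n,\ Z\ge0\},$$
where $\mathbf{Collapse}$ sums over all indices but two. He asked how this tensor structure is best exploited algorithmically, whether the cones have efficient barriers, and what their facets are.

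We study the first question within conic optimization. A *semidefinite lift of order $K$* of a convex set represents it as an affine image of the solution set of a $K\times K$ linear matrix inequality. Any number of auxiliary variables and any real coefficients are allowed. The least such $K$ is denoted by $\operatorname{sxc}$. The definition of $\mathcal T_n^r$ is a diagonal lift of order $\binom{n+r+1}{n-1}$, which is $\Theta(r^{n-1})$ for fixed $n$. It can be very wasteful: $\mathcal T_2^r$ has a lift of order $O(\log r)$ [BFMP15]. We prove that for every fixed $n\ge2$ there are constants $c_n,C_n>0$ such that, for all $r\ge1$,
$$c_n\,r^{\max\{n/4-19,\ n/2-14\sqrt n\}}\ \le\ \operatorname{sxc}(\mathcal T_n^r)\ \le\ C_n\,r^{(n-1)/2}.\tag{1}$$
Thus semidefinite programming reduces the tensor formulation to the square root of its size, and for large $n$ it can do little better.

Strong lower bounds for semidefinite lifts are known when the dimension grows [LRS15, KL26, Ope26]. For fixed $n$ those results give no growth in $r$. In fixed dimension, counting arguments produce polygons with $v$ vertices whose lifts have order at least about $v^{1/4}$ [GRT15, BDP15], but they do not apply to a prescribed polytope. We know of no earlier lower bound for $\operatorname{sxc}(\mathcal T_n^r)$ that is a power of $r$. The closest upper bounds concern other polytopes. Fawzi, Saunderson and Parrilo [FSP16] use Fourier analysis to construct small lifts, and show that half the degree suffices for quadratics on the Boolean cube. Kwan, Sauermann and Zhao [KSZ22] obtain linear lifts of square-root size for random polytopes of fixed dimension.

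Sections 2 and 3 fix notation and recall how lifts give matrix factorizations. Section 4 constructs the lift. Section 5 introduces a derivative for sequences indexed by the integers, which is the main tool for the lower bounds in Section 6. Section 7 applies these bounds to integer quadratic programming.

All results concern exact lifts for fixed $n$. The lower bound in (1) is trivial for $n\le76$, and the constant $C_n$ is large, so we make no claim about practical efficiency.

## 2 Notation

We write $\mathcal S_K$ for the real symmetric $K\times K$ matrices and $\mathcal S_K^+$ for the positive semidefinite ones. We use $\langle A,B\rangle=\operatorname{tr}(AB)$, the Frobenius norm $\|\cdot\|_F$, and the conjugate transpose $Z^*$. Throughout,
$$N=r+2,\qquad d=n-1,\qquad \mathbb I^n(N)=\Big\{m\in\mathbb Z_+^n:\sum_i m_i=N\Big\},\qquad [L]=\{0,\dots,L-1\}.$$

Let $\mathbb T=\mathbb R/\mathbb Z$ and $e(\theta)=\exp(2\pi i\theta)$, and let $\|\theta\|$ be the distance from $\theta$ to $\mathbb Z$. Unit vectors are written $e_j$. The symbol $\mathbb E$ denotes a uniform average. The notation $f\ll g$ means $f=O(g)$. Implied constants may depend on the dimensions $d$ and $k$, and on nothing else.

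## 3 Lifts of the polyhedral tensor cones

For a symmetric tensor $Z$ of order $N$ and $m\in\mathbb I^n(N)$, let $\mu_Z(m)$ be the sum of the entries of $Z$ whose index contains each $i$ exactly $m_i$ times. This identifies symmetric tensors with signed measures on $\mathbb I^n(N)$. For $M\in\mathcal S_n$ put
$$q_M(m)=\langle M,\ mm^T-\mathbf{Diag}(m)\rangle .$$
By [Don13, Lemma 1 and Remark 2],
$$N(N-1)\,\langle M,\mathbf{Collapse}(Z)\rangle=\sum_m\mu_Z(m)\,q_M(m).\tag{2}$$

**Lemma 1.** *Every polynomial of degree at most two on the hyperplane $\sum_i m_i=N$ equals $q_M$ for a unique $M$. Moreover, $\mathbf{Collapse}(Z)\in\mathcal T_n^r$ if and only if $\mu_Z$ agrees on all such polynomials with a nonnegative measure on $\mathbb I^n(N)$.*

*Proof.* If $q_M=0$, evaluation at $Ne_i$ gives $M_{ii}=0$. Evaluation at $e_i+(N-1)e_j$ then gives $M_{ij}=0$. Both spaces have dimension $\binom{n+1}2$, so $M\mapsto q_M$ is bijective. The second statement follows from (2). □

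Thus $\mathcal T_n^r$ is generated by the matrices $mm^T-\mathbf{Diag}(m)$, and its valid inequalities are the quadratics that are nonnegative on $\mathbb I^n(N)$. We will use the semidefinite form of Yannakakis' factorization theorem.

**Theorem 1** ([Yan91, GPT13, FMP+15])**.** *Let the convex set $\mathcal R$ have a lift of order $K$. There are matrices $A(z)\in\mathcal S^+_{K+1}$ for $z\in\mathcal R$, and $B(g)\in\mathcal S^+_{K+1}$ for the affine functions $g\ge0$ on $\mathcal R$, such that $g(z)=\langle A(z),B(g)\rangle$.*

*Proof.* Write $\mathcal R=\pi\{y:\mathcal A(y)\succeq0\}$. Restrict $y$ to the affine hull of the feasible set, and compress $\mathcal A(y)$ to its range at a relative interior point. The inequality is now strictly feasible. Semidefinite duality gives $g(\pi y)=\langle\mathcal A(y),B\rangle+b$ with $B\succeq0$ and $b\ge0$. Choose a feasible preimage of each $z$, and put $1$ and $b$ in an extra diagonal position. □

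## 4 A lift of square-root order

We will cut $\mathbb I^n(N)$ into cells and impose four families of inequalities on each cell. We first treat one cell.

Let $W$ be a positive integer and let $|\cdot|$ be any Euclidean norm on $\mathbb R^k$. Put $\Omega=\{x\in W\mathbb Z^k:|x|\le1\}$. The *basic quadratics* are
$$g^2,\qquad 1-|x|^2,\qquad (h-\alpha)^2-\frac{\sin^2\pi\alpha}{\pi^2},\qquad 5h^2-2hp.\tag{3}$$
Here $g$ is affine, $\alpha\in\mathbb R$, and $h$ is affine and integer valued on $W\mathbb Z^k$. The function $p$ is either a constant $\pm1$ or a linear function with $|p(x)|\le|x|$.

**Lemma 2.** *Let $C\subseteq\Omega$. Suppose that each $x\in C$ is written as $x=x'+x''$ with $x',x''\in W\mathbb Z^k$, and that $x'$ and $x''$ each take at most $s$ values. There is a space $\mathcal F$ of real functions on $C$, of dimension $O(s)$, such that on $C$ every basic quadratic lies in the closed convex cone generated by $\{w^2:w\in\mathcal F\}$. In particular, basic quadratics are nonnegative on $\Omega$.*

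*Proof.* Let $\mathcal F$ be spanned by the functions
$$q(x)\phi(x'),\qquad \phi(x''),\qquad q(x)\sqrt{1-|x|^2},$$
where $q$ is a polynomial of degree at most two and $\phi$ is arbitrary. The first two families in (3) are squares from $\mathcal F$.

For $h\in\mathbb Z$ we have $\int_0^1(h-\alpha)e(\theta(h-\alpha))\,d\theta=\gamma$, where $\gamma=(e(-\alpha)-1)/(2\pi i)$ has modulus $|\sin\pi\alpha|/\pi$. Hence
$$(h-\alpha)^2-\frac{\sin^2\pi\alpha}{\pi^2}=\int_0^1\big|h-\alpha-\bar\gamma\,e(\theta(h-\alpha))\big|^2d\theta.\tag{4}$$
For $h\in\mathbb Z$ and $p\in\mathbb R$ we also have
$$\Big(p^2+\frac{\pi^2}3\Big)h^2-2hp=\int_0^1\big|e(\theta h)-1+hp+2\pi i\,h(\theta-\tfrac12)\big|^2d\theta.\tag{5}$$
This is clear for $h=0$. For $h\neq0$, expand the square and use $\int_0^1(\theta-\frac12)\sin(2\pi h\theta)\,d\theta=-1/(2\pi h)$, the integral behind Toeplitz's proof of Hilbert's inequality.

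As functions of $x$, both integrands have the form $|q(x)+c\,e(\theta h(x))|^2$, with $q$ a complex polynomial of degree at most two. Multiply inside the modulus by $e(-\theta h(x'))$. Since $h(x)-h(x')$ depends only on $x''$, the result has its real and imaginary parts in $\mathcal F$.

Finally, $5h^2-2hp$ exceeds (5) by $(4-\pi^2/3)h^2+(1-p^2)h^2$. The last term vanishes if $p=\pm1$. Otherwise it equals $(1-|x|^2)h^2+(|x|^2-p^2)h^2$, and $|x|^2-p^2$ is a sum of squares of linear functions. □

Conversely, these inequalities suffice to produce a measure, if we may use the finer lattice $\mathbb Z^k$ and a larger ball.

**Lemma 3.** *For each $k\ge1$ there are constants $W_0,\Gamma$ with the following property. Let $W\ge W_0$, and suppose $|We_j|\le1$ for all $j$. Let $\mathcal L$ be a linear functional on polynomials of degree at most two that is nonnegative on all basic quadratics. Then $\mathcal L$ is integration against a nonnegative measure on $\{x\in\mathbb Z^k:|x|\le\Gamma\}$.*

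*Proof.* The functionals with such a representation form a closed cone. We may therefore add to $\mathcal L$ a small multiple of the evaluations at $0,We_1,\dots,We_k$. After scaling, $\mathcal L(1)=1$ and the covariance form of $\mathcal L$ is positive definite. Put $\bar x=\mathcal L(x)$. The first two families in (3) give $|\bar x|\le1$ and $\mathcal L|x-\bar x|^2\le1$.

*Reduced coordinates.* Write $x=\sum_j y_jv_j$ in a basis $v_1,\dots,v_k$ of $\mathbb Z^k$. Let $\Sigma$ be the covariance matrix of $y$ under $\mathcal L$, and put $\sigma_i^2=\Sigma_{ii}$. By Minkowski reduction [Cas78, Chapter 12], we can choose the basis so that
$$\sigma_1\le\dots\le\sigma_k,\qquad|\Sigma_{ij}|\le\min(\sigma_i^2,\sigma_j^2),\qquad\det\Sigma\gg\prod_i\sigma_i^2.\tag{6}$$
The matrix $(\Sigma_{ij}/\sigma_i\sigma_j)$ has trace $k$ and determinant bounded below. Hence $\Sigma\succeq2\gamma\,\mathbf{Diag}(\sigma_i^2)$ for some $\gamma=\gamma(k)>0$.

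Let $\varepsilon=\varepsilon(k)<1$ be a small constant, to be fixed below, and put $W_0=25/\varepsilon^2$. We claim that there are integers $z_i$ such that $\delta_i=\mathcal L(y_i)-z_i$ satisfies
$$|\delta_i|\le\min\{1,\varepsilon\sigma_i,\varepsilon\sigma_i^2\},\qquad\text{and that}\qquad\Big|\sum_j\Sigma_{ij}v_j\Big|\le\sigma_i^2.\tag{7}$$
The vector in the second inequality is the covariance of $y_i$ and $x$.

If $\sigma_i\ge1/\varepsilon$, take an integer nearest to $\mathcal L(y_i)$. The first inequality is immediate. By Cauchy–Schwarz the covariance has norm at most $\sigma_i\le\sigma_i^2$.

If $\sigma_i<1/\varepsilon$, take a multiple of $W$ nearest to $\mathcal L(y_i)$. Apply the third family in (3) with $h=y_i/W$ and $\alpha=\mathcal L(h)$. Since $|\sin\pi\alpha|\ge2\|\alpha\|$, we get $|\delta_i|\le2\sigma_i$. Now take $h=(y_i-z_i)/W$, so that $\mathcal L(h^2)\le5\sigma_i^2/W^2$. The fourth family shows that $|\delta_i|$ and $|\mathcal L((y_i-z_i)x)|$ are both at most $25\sigma_i^2/(2W)\le\varepsilon^2\sigma_i^2/2$. The covariance equals $\mathcal L((y_i-z_i)x)-\delta_i\bar x$, so (7) follows.

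By (6), the matrix $(\Sigma_{ij}/\sigma_i^2)$ has bounded entries and determinant bounded below, so its inverse is bounded. Therefore (7) gives
$$|v_j|\ll1\quad\text{for all }j.\tag{8}$$

*Decomposition of the second moments.* We use rounding and diagonal dominance, in the spirit of [MW52]. Take the Cholesky decomposition
$$\Sigma-\gamma\,\mathbf{Diag}(\sigma_i^2)=\sum_i\rho_iw_iw_i^T,$$
where $w_i$ has $i$-th entry $1$ and vanishes before that entry. The pivots satisfy $\gamma\sigma_i^2\le\rho_i\le\sigma_i^2$. For $j>i$,
$$\rho_iw_{ij}=\Sigma_{ij}-\sum_{l<i}\rho_lw_{li}w_{lj}.$$
So (6) and induction show that all entries of the $w_i$ are $O(1)$. Round $w_i/\varepsilon$ to a nearest integer vector $u_i$. Then
$$\Sigma+\delta\delta^T=\sum_i\varepsilon^2\rho_iu_iu_i^T+\gamma\,\mathbf{Diag}(\sigma_i^2)+E .$$
Here $|E_{ij}|\ll\varepsilon\min(\sigma_i^2,\sigma_j^2)$, by the triangular form of the $w_i$ and by (7), with a constant independent of $\varepsilon$.

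For small $\varepsilon$ we have $\sum_j|E_{ij}|\le\gamma\sigma_i^2/2$. Represent each off-diagonal entry of $E$ by a multiple of $(e_i\pm e_j)(e_i\pm e_j)^T$. This gives
$$\Sigma+\delta\delta^T=\sum_uc_u\,uu^T,\qquad c_u>0,$$
where $u$ runs over at most $2k^2$ integer vectors with entries $O(1/\varepsilon)$. Each $e_i$ occurs, with $c_{e_i}\ge\gamma\sigma_i^2/2$.

*The measure.* Put $t_u=\lceil2k\sqrt{c_u}\,\rceil$. In the coordinates $y$, place mass $c_u/(2t_u^2)$ at each of the points $z\pm t_uu$. The total is at most $1/2$, and we place the rest of the unit mass at $z$. For $u=e_i$, change the two masses by $\pm\delta_i/(2t_{e_i})$. They stay nonnegative when $\varepsilon$ is small, since
$$|\delta_i|\,t_{e_i}\le2k\varepsilon\sigma_i\sqrt{c_{e_i}}+\varepsilon\sigma_i^2\le c_{e_i}.$$
We now fix $\varepsilon$. The measure has mean $z+\delta$ and second moment $\Sigma+\delta\delta^T$ about $z$, so it represents $\mathcal L$.

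It remains to bound its support. Write $\tilde u=\sum_ju_jv_j$. By (7) and (8), $|\tilde z|$ and all the $|\tilde u|$ are $O(1)$. Also $\sum_uc_u|\tilde u|^2=\mathcal L|x-\tilde z|^2\ll1$. Hence $t_u|\tilde u|\ll1$ for every $u$. □

We can now construct the lift.

**Theorem 2.** *For fixed $n\ge2$ and all $r\ge1$ there is a linear map $\mathcal A$ from symmetric tensors of order $r+2$ to $\mathcal S_K$, with $K\ll r^{(n-1)/2}$, such that*
$$\mathcal T_n^r=\{\mathbf{Collapse}(Z):\mathcal A(Z)\succeq0\}.$$

*Proof.* Choose $W,\Gamma$ so that Lemma 3 applies for all $k\le d$, and choose an integer $P\ge d^{3/2}\Gamma$. We use a dyadic partition, as in the theory of integer hulls [CHKM92]. Cut $\mathbb Z_+$ into singletons below $PW$. For each $l\ge0$, cut $[2^lPW,2^{l+1}PW)$ into $P$ *long* intervals of length $2^lW$. A long interval of length $\ell$ has $\ell\ge W$, and all its elements are at least $P\ell$.

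Two points of $\mathbb I^n(N)$ belong to the same *cell* if their first largest coordinate has the same index $i$ and, for every $j\ne i$, their $j$-th coordinates lie in the same interval and are congruent modulo $W$.

Fix a cell $C$ and a point $m^0\in C$. Let $I$ be the set of $j\neq i$ whose interval is long, and let $\ell_j$ be its length. Use local coordinates and a norm given by
$$m=m^0+\sum_{j\in I}x_j(e_j-e_i),\qquad|x|^2=\frac1d\sum_{j\in I}\frac{x_j^2}{\ell_j^2}.$$
Then $C\subseteq\Omega$ and $|We_j|\le1$. If $|x|\le\Gamma$, then $|x_j|\le\Gamma\sqrt d\,\ell_j\le m_j^0/d$. Since $m_i^0$ is a largest coordinate, every integer $x$ with $|x|\le\Gamma$ corresponds to a point of $\mathbb I^n(N)$.

Let $x_j''$ be the remainder of $x_j$ modulo $W\lceil\sqrt{\ell_j}\,\rceil$, and put $x'=x-x''$. Lemma 2 gives a space $\mathcal F_C$ of dimension $O(\prod_{j\in I}\sqrt{\ell_j})$. If $I$ is empty, then $C$ is one point and we take $\mathcal F_C=\mathbb R$. Let $\mathcal A(Z)$ be block diagonal, with one block
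$$\Big(\sum_{m\in C}\mu_Z(m)\,w(m)w'(m)\Big)_{w,w'}$$
for each cell, where $w,w'$ run over a basis of $\mathcal F_C$. The square roots of the lengths of the intervals meeting $[0,N]$ sum to $O(\sqrt N)$. Hence $K\ll N^{d/2}$.

If $Z\ge0$, then $\mathcal A(Z)\succeq0$. Conversely, let $\mathcal A(Z)\succeq0$. By Lemma 2, the restriction of $\mu_Z$ to any cell is nonnegative on the basic quadratics. By Lemma 3, it agrees on quadratics with a nonnegative measure on $\mathbb I^n(N)$. Summing over the cells and applying Lemma 1 gives $\mathbf{Collapse}(Z)\in\mathcal T_n^r$. □

*Remark 1.* The proof gives a local substitute for a list of facets. The cone $\mathcal T_n^r$ is the sum of $O((\log N)^{n-1})$ cones, one for each cell, and in local coordinates each is cut out by the four families (3).

## 5 Fourier operators and terminology

The lower bounds rest on the fact that $t(t-1)$ has a simple zero at $t=0$. Suppose that $F,G$ are differentiable functions of a real variable with values in $\mathcal S_K^+$, and that $FG=0$. The product rule gives $F'G+FG'=0$, which implies $\langle F',G\rangle=0$. So $\langle F(s),G(s')\rangle$ cannot have a simple zero along $s=s'$.

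Our functions will be defined only on the integers. After averaging, however, they will be close to sums of terms that are periodic with small period, multiplied by slowly varying factors. Differentiating only these factors preserves the product rule. This section makes the idea quantitative.

As in the circle method, define for positive integers $X,Y$ the *major arcs*
$$\mathfrak M(X,Y)=\{\theta\in\mathbb T:\|q\theta\|\le1/Y\text{ for some integer }1\le q\le X\}.$$
This set has measure at most $2X/Y$. It grows with $X$ and shrinks with $Y$.

**Lemma 4.** *Let $\theta\notin\mathfrak M(X,Y)$, and let $\Psi$ be a positive semidefinite Hermitian form on a finite-dimensional space. Let $x$ range over $[X]^k$ and $y$ over $[Y]^k$. For all vector-valued functions $v,v'$,*
$$\mathbb E_y\Psi\big(\mathbb E_xv(x)e(\pm\theta x\cdot y)\big)\le(2/X)^k\,\mathbb E_x\Psi(v(x)),$$
$$\mathbb E_x\Psi\big(\mathbb E_yv'(y)e(\pm\theta x\cdot y)\big)\le(2/X)^k\,\mathbb E_y\Psi(v'(y)).$$

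*Proof.* The large sieve inequality [MV73] states that if the points $\xi_x\in\mathbb T$ are $\delta$-separated, then the matrix $(e(\xi_xy))_{x,\,y\in[Y]}$ has squared operator norm at most $Y+1/\delta$. The points $\pm\theta x$, for a fixed sign and $x\in[X]$, are $1/Y$-separated. The $k$-th tensor power of their matrix therefore has squared norm at most $(2Y)^k$, as does its transpose. This proves the scalar case. The general case follows by diagonalizing $\Psi$. □

For $P\succ0$, $P'\succeq0$ and a complex matrix $Z$, put
$$\Psi(Z;P,P')=\operatorname{tr}(P^{-1}Z^*P'Z),\qquad\|Z\|_P=\|P^{-1/2}ZP^{-1/2}\|_F.$$
The first expression is a positive semidefinite Hermitian form in $Z$. It is linear and increasing in $P'$, and decreasing in $P$. Since $P'\preceq\langle P,P'\rangle P^{-1}$,
$$\Psi(Z;P,P')\le\langle P,P'\rangle\,\|Z\|_P^2.\tag{9}$$

For a finitely supported sequence $F$, write $\widehat F(\theta)=\sum_sF(s)e(-\theta s)$. For an integer $Q$, let $\mathfrak m_Q=\mathbb T\setminus\mathfrak M(Q,8Q^4)$ be the *minor arcs*.

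**Lemma 5.** *Let $Q$ exceed an absolute constant, and let $T\ge Q^5$ be an integer. Let $F,G:\mathbb Z\to\mathcal S_K^+$ and $f:\mathbb Z\to\mathbb R_+$ be finitely supported, with $F$ and $f$ vanishing outside $[-T,T]$. Suppose that*
$$\langle F(s),G(s')\rangle=f(s)(s-s')(s-s'-1)\qquad\text{for all }s\text{ and all }|s'|\le2T.\tag{10}$$
*Then, for all positive definite $\bar F\succeq\sum_sF(s)$ and $\bar G\succeq\sum_sG(s)$,*
$$\Big(\sum_sf(s)\Big)^2\ll\frac{T^2}{Q^8}\,\langle\bar F,\bar G\rangle\int_{\mathfrak m_Q}\Big(\Psi(\widehat F(\theta);\bar F,\bar G)+\Psi(\widehat G(\theta);\bar G,\bar F)\Big)d\theta .$$

*Proof.* The hypotheses and the conclusion are invariant under the congruences $F\mapsto gFg^T$ and $G\mapsto g^{-T}Gg^{-1}$, applied also to $\bar F$ and $\bar G$. Write $\bar F^{1/2}\bar G\bar F^{1/2}=OS^2O^T$ with $O$ orthogonal and $S$ positive diagonal. Taking $g=S^{1/2}O^T\bar F^{-1/2}$, we may assume $\bar F=\bar G=S$. For complex symmetric $Z$ we then have
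$$\Psi(Z;S,S)=\sum_{i,j}\frac12\Big(\frac{S_{ii}}{S_{jj}}+\frac{S_{jj}}{S_{ii}}\Big)|Z_{ij}|^2\ge\|Z\|_F^2.\tag{11}$$
Because $\langle F(s),F(s')\rangle\ge0$, we also have
$$\|\widehat F(\theta)\|_F^2\le\Big\|\sum_sF(s)\Big\|_F^2\le\|S\|_F^2=\langle\bar F,\bar G\rangle,\tag{12}$$
and likewise for $G$.

*The derivative.* Put $Y=8Q^4$. Fix a smooth odd function $\chi$, supported in $(-4,4)$, with $\chi(u)=u$ for $|u|\le2$. The fractions $\rho\in\mathbb T$ with denominator at most $Q^2$ are $8/Y$-separated. For each of them set
$$\beta(\rho+\tau)=\chi(Y\tau)/Y\qquad(|\tau|<4/Y),$$
and set $\beta=0$ elsewhere. Then $\beta$ is smooth and $|\beta|\ll1/Y$.

A point of $\mathfrak M(Q,Y)$ is within $1/Y$ of a fraction with denominator at most $Q$. The sum of two such fractions has denominator at most $Q^2$. Hence
$$\beta(\theta+\theta')=\beta(\theta)+\beta(\theta')\qquad\text{for }\theta,\theta'\in\mathfrak M(Q,Y).\tag{13}$$

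Write $2\pi i\beta(\theta)=\sum_h\psi(h)e(\theta h)$, and define
$$DF(s)=\sum_h\psi(h)F(s+h).$$
Thus $D$ multiplies the sequence $e(\theta s)$ by $2\pi i\beta(\theta)$. Since $\beta(\theta)=\theta$ near $0$, we have $\sum_hh\psi(h)=1$ and $\sum_hh^2\psi(h)=0$. Twelve integrations by parts give $|\psi(h)|\ll Y^{11}|h|^{-12}$, so
$$\sum_{|h|>T}h^2|\psi(h)|\ll Y^{11}T^{-9}\ll1/Q.$$
It now follows from (10) that
$$\sum_{|s|\le2T}\langle DF(s),G(s)\rangle=\sum_uf(u)\sum_{h:\,|u-h|\le2T}\psi(h)(h^2-h)=\big(-1+O(1/Q)\big)\sum_uf(u).\tag{14}$$

*The product rule.* We have $\langle F(s),G(s)\rangle=0$ for every $s$. Both matrices are positive semidefinite, so $F(s)G(s)=0$, and hence $D(FG)=0$. Fourier inversion gives
$$DF(s)\,G(s)+F(s)\,DG(s)=2\pi i\iint\big(\beta(\theta)+\beta(\theta')-\beta(\theta+\theta')\big)\widehat F(\theta)\widehat G(\theta')\,e((\theta+\theta')s)\,d\theta\,d\theta'.$$

Multiply on the left by the orthogonal projector $\Pi$ onto the range of $G(s)$, and take the trace. Since $\Pi F(s)=0$ and $G(s)\Pi=G(s)$, the left side becomes $\langle DF(s),G(s)\rangle$. By (13), the integrand vanishes unless $\theta$ or $\theta'$ lies in $\mathfrak m_Q$. Using $|\operatorname{tr}(\Pi ZZ')|\le\|Z\|_F\|Z'\|_F$ and (12), we obtain
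$$|\langle DF(s),G(s)\rangle|\ll\frac{\langle\bar F,\bar G\rangle^{1/2}}Y\int_{\mathfrak m_Q}\big(\|\widehat F(\theta)\|_F+\|\widehat G(\theta)\|_F\big)d\theta .$$
Sum over $|s|\le2T$ and compare with (14). Cauchy–Schwarz and (11) finish the proof. □

## 6 The lower bounds

We use only the *split inequalities* $(a\cdot x-b)(a\cdot x-b-1)\ge0$ of integer quadratic programming; see [BL14]. A *split factorization of order $K$* on $[L]^d$ consists of matrices $A(x),B(a,b)\in\mathcal S_K^+$ such that
$$\langle A(x),B(a,b)\rangle=(a\cdot x-b)(a\cdot x-b-1)\qquad(x\in[L]^d,\ a\in\mathbb Z^d,\ b\in\mathbb Z).$$
Since $K\ge1$, in proving lower bounds we may assume that $L$ is large.

Given an integer $J$, put $T=dJL$. We keep $B(a,b)$ only for $a\in[J]^d$ and $|b|\le3T$, and redefine it to be zero otherwise. Put
$$B_\theta(a)=\sum_bB(a,b)e(-\theta b).$$
The next lemma normalizes the factorization by the optimal design argument of Kiefer and Wolfowitz [KW60].

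**Lemma 6.** *There are $A_*,B_*\succ0$ such that, with $\bar A(x)=A_*+A(x)$ and $\bar B(a)=B_*+\sum_bB(a,b)$, the following hold for all $x,a,\theta$:*

1. $\langle\bar A(x),\bar B(a)\rangle\ll T^3$ *and* $\langle\bar A(x),B_*\rangle\ll T^2$;
2. $\|A(x)\|_{A_*}\le K$ *and* $\|B_\theta(a)\|_{B_*}\ll TK$;
3. $\Psi(A(x);A_*,\bar B(a))\ll T^3K$ *and* $\Psi(B_\theta(a);B_*,\bar A(x))\ll T^4K$.

*Proof.* All inner products between the two finite families are $O(T^2)$. This remains true if we adjoin a small positive multiple of the identity to each family. Let $A_*$ and $B_*$ maximize the determinant over the two convex hulls. Statement 1 follows.

Differentiating $\log\det$ at $A_*$ in the direction $A(x)-A_*$ gives $\operatorname{tr}(A_*^{-1}A(x))\le K$. Hence $\|A(x)\|_{A_*}\le K$ and $A(x)A_*^{-1}A(x)\preceq KA(x)$. The latter gives $\Psi(A(x);A_*,P')\le K\langle A(x),P'\rangle$ for every $P'\succeq0$. The same estimates hold for each $B(a,b)$. The bounds for $B_\theta(a)$ follow from the triangle inequality over the $6T+1$ values of $b$. □

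In the simplest use of Lemma 5, we average the points over half of the coordinates and the inequalities over the other half.

**Proposition 1.** *For $d\ge2$, a split factorization on $[L]^d$ has order $K\gg L^{(\lfloor d/2\rfloor-37)/2}$.*

*Proof.* By setting one coordinate to zero if necessary, assume $d=2k$. Take $Q=L$ and $J=8Q^4$, so that $T=8dQ^5$. Split $x=(x',x'')$ and $a=(a',a'')$ into halves. For fixed $a'$ and $x''$, define
$$F(s)=\mathbb E_{x'}\,A(x)\mathbf 1[a'\cdot x'=s],\qquad G(s)=\mathbb E_{a''}\,B(a,s+a''\cdot x'').$$
Then (10) holds, where $f$ is the probability distribution of $a'\cdot x'$.

Apply Lemma 5 with $\bar F=\mathbb E_{x'}\bar A(x)\succeq A_*$ and $\bar G=\mathbb E_{a''}\bar B(a)\succeq B_*$. By (9) and Lemma 6,
$$1\ll Q^2T^3\int_{\mathfrak m_Q}\big(T^3\|\widehat F(\theta)\|_{A_*}^2+T^2\|\widehat G(\theta)\|_{B_*}^2\big)d\theta.$$
Here $\widehat F(\theta)=\mathbb E_{x'}A(x)e(-\theta a'\cdot x')$ and $\widehat G(\theta)=\mathbb E_{a''}B_\theta(a)e(\theta a''\cdot x'')$. For $\theta\in\mathfrak m_Q$, Lemmas 4 and 6 give
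$$\mathbb E_{a'}\|\widehat F(\theta)\|_{A_*}^2\ll K^2L^{-k},\qquad\mathbb E_{x''}\|\widehat G(\theta)\|_{B_*}^2\ll T^2K^2L^{-k}.$$
Averaging over $a'$ and $x''$, we get $1\ll Q^2T^7K^2L^{-k}\ll K^2L^{37-k}$. □

To reach the exponent $d/2$ we replace coordinate subspaces by random affine subspaces. This lets us use the third statement of Lemma 6, which costs $K$ instead of $K^2$.

**Proposition 2.** *For every fixed integer $k\ge1$, a split factorization on $[L]^d$ has order*
$$K\gg L^{d/2-k-37d/k-37}.$$

*Proof.* Set
$$H=\lceil L^{d/(2k)}\rceil,\quad Q=H^2L,\quad\Lambda=16HQ^4,\quad R=dHL,\quad J_0=k\Lambda H,\quad J=2J_0 .$$
Then $T=dJL=32dk\,Q^5$.

*The sequences.* Choose $a_0\in[J_0]^d$, $a_1,\dots,a_k\in[H]^d$ and $u\in[R]^k$ independently and uniformly. Put
$$U=\{x\in[L]^d:a_i\cdot x=u_i\text{ for }1\le i\le k\},\qquad\kappa=R^kL^{-d}.$$
Since $a_i\cdot x\in[R]$ for $1\le i\le k$, every function $g$ satisfies
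$$\mathbb E_u\,\kappa\sum_{x\in U}g(x,u)=\mathbb E_x\,g\big(x,(a_1\cdot x,\dots,a_k\cdot x)\big).\tag{15}$$
In particular, $w=\kappa|U|$ has mean $1$.

For $\lambda\in[\Lambda]^k$, put $a^\lambda=a_0+\sum_i\lambda_ia_i$. Then $a^\lambda\in[J]^d$ and $0\le\lambda\cdot u\le T$. Define
$$F(s)=\kappa\sum_{x\in U,\ a_0\cdot x=s}A(x),\qquad G(s)=\mathbb E_\lambda\,B(a^\lambda,s+\lambda\cdot u).$$
On $U$ we have $a^\lambda\cdot x-\lambda\cdot u=a_0\cdot x$. So (10) holds with $f(s)=\kappa\,|\{x\in U:a_0\cdot x=s\}|$, and $\sum_sf(s)=w$.

Let $\bar F=\kappa\sum_{x\in U}\bar A(x)\succeq wA_*$ and $\bar G=\mathbb E_\lambda\bar B(a^\lambda)\succeq B_*$. Then $\langle\bar F,\bar G\rangle\ll wT^3$. Put
$$\mathcal E_1(\theta)=\Psi(\widehat F(\theta);A_*,\bar G),\qquad\mathcal E_2(\theta)=\Psi(\widehat G(\theta);B_*,\bar F),\qquad I_j=Q^2T^3\int_{\mathfrak m_Q}\mathcal E_j(\theta)\,d\theta .$$
If $w>0$, Lemma 5 gives $w^2\ll I_1+wI_2$. So $w\ll I_1^{1/2}+I_2$ in all cases. Taking expectations, we conclude that
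$$1\ll Q^2T^3\sup_{\theta\in\mathfrak m_Q}\big(\mathbb E\,\mathcal E_1(\theta)+\mathbb E\,\mathcal E_2(\theta)\big).\tag{16}$$
Fix $\theta\in\mathfrak m_Q$ from now on.

*The first error term.* Write $\Psi_a(Z)=\Psi(Z;A_*,\bar B(a))$, and put
$$Z(a,u)=\kappa\sum_{x\in U}A(x)e(-\theta a\cdot x),\qquad\widehat A(\xi)=\mathbb E_xA(x)e(-\xi\cdot x).$$
For each $\lambda$, the matrices $\widehat F(\theta)$ and $Z(a^\lambda,u)$ differ by a scalar factor of modulus one. Hence $\mathcal E_1(\theta)=\mathbb E_\lambda\Psi_{a^\lambda}(Z(a^\lambda,u))$.

Given $\lambda,a_1,\dots,a_k,u$, the vector $a^\lambda$ is uniform on a translate of $[J_0]^d$ inside $[J]^d$. At the cost of a factor $2^d$, we may replace it by an independent uniform $a\in[J]^d$. Parseval's identity in $u$ then gives
$$\mathbb E\,\mathcal E_1(\theta)\ll R^k\int_{\mathbb T^k}\mathbb E_{a,a_1,\dots,a_k}\Psi_a\Big(\widehat A\big(\theta a+\textstyle\sum_i\theta_ia_i\big)\Big)\,d\theta_1\cdots d\theta_k .$$

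Suppose that some $\theta_i\notin\mathfrak M(L,H)$. Apply Lemma 4 to the average over $a_i$, with the form $\Psi_a$. By Lemma 6, the integrand is $O(T^3KL^{-d})$.

The remaining points $(\theta_1,\dots,\theta_k)$ have measure at most $(2L/H)^k$. There we use $\Psi_a(Z)\ll T^3\|Z\|_{A_*}^2$, from (9), and apply Lemma 4 to the average over $a$. This is allowed because $\mathfrak M(L,J)\subseteq\mathfrak M(Q,8Q^4)$. The integrand is $O(T^3K^2L^{-d})$. Altogether,
$$\mathbb E\,\mathcal E_1(\theta)\ll T^3\big(KH^kL^{k-d}+K^2L^{2k-d}\big).\tag{17}$$

*The second error term.* Write $\Phi_x(Z)=\Psi(Z;B_*,\bar A(x))$. By (15), $\mathbb E\,\mathcal E_2(\theta)$ is the mean of $\Phi_x(\widehat G(\theta))$ when $x$ is uniform and $u_i=a_i\cdot x$. In that case $\lambda\cdot u=(a^\lambda-a_0)\cdot x$. So, up to a factor of modulus one,
$$\widehat G(\theta)=\mathbb E_\lambda\,B_\theta(a^\lambda)\,e(\theta a^\lambda\cdot x).$$

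Regard the right side as a finitely supported function of $a_0\in\mathbb Z^d$. Its Fourier transform at $\xi\in\mathbb T^d$ is $\widehat B_\theta(\xi-\theta x)\prod_i\phi(\xi\cdot a_i)$, where
$$\widehat B_\theta(\zeta)=\sum_aB_\theta(a)e(-\zeta\cdot a),\qquad\phi(y)=\mathbb E_{l\in[\Lambda]}\,e(ly).$$
Extend the sum over $a_0$ to $\mathbb Z^d$ and apply Parseval's identity. This gives
$$\mathbb E\,\mathcal E_2(\theta)\le J_0^{-d}\,\mathbb E_x\int_{\mathbb T^d}\Phi_x(\widehat B_\theta(\zeta))\,\omega(\zeta+\theta x)\,d\zeta,\qquad\omega(\xi)=\big(\mathbb E_{a\in[H]^d}|\phi(\xi\cdot a)|^2\big)^k.$$

If some coordinate $\xi_j$ lies outside $\mathfrak M(H,\Lambda)$, the one-dimensional case of Lemma 4 applies to the average over the $j$-th coordinate of $a$. Hence
$$\omega(\xi)\le(2/H)^k+\mathbf 1\big[\xi\in\mathfrak M(H,\Lambda)^d\big].$$
By Parseval's identity and Lemma 6, the first summand contributes $O(T^4KH^{-k})$.

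For the second summand, we claim that for each $\zeta$ at most one $x\in[L]^d$ has $\zeta+\theta x\in\mathfrak M(H,\Lambda)^d$. Suppose that $x$ and $\tilde x$ both do, with $x_j\ne\tilde x_j$. Then there are $1\le q,\tilde q\le H$ such that $\|q(\zeta_j+\theta x_j)\|$ and $\|\tilde q(\zeta_j+\theta\tilde x_j)\|$ are at most $1/\Lambda$. It follows that
$$\|q\tilde q(x_j-\tilde x_j)\theta\|\le\frac{2H}\Lambda=\frac1{8Q^4},\qquad1\le q\tilde q\,|x_j-\tilde x_j|\le Q .$$
This contradicts $\theta\in\mathfrak m_Q$ and proves the claim.

By (9), $\Phi_x(Z)\ll T^2\|Z\|_{B_*}^2$ uniformly in $x$. Averaging over $x$ therefore gains a factor $L^{-d}$. By Parseval's identity and Lemma 6, the second summand contributes $O(T^4K^2L^{-d})$. Thus
$$\mathbb E\,\mathcal E_2(\theta)\ll T^4\big(KH^{-k}+K^2L^{-d}\big).\tag{18}$$

*Conclusion.* Put $\rho=KL^{k-d/2}$. Since $H^k$ is of order $L^{d/2}$, the estimates (16)–(18) give
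$$1\ll Q^2T^7(\rho+\rho^2)\ll Q^{37}(\rho+\rho^2).$$
Hence $\rho\gg Q^{-37}$. As $Q\ll L^{d/k+1}$, the proposition follows. □

This yields our main result.

**Theorem 3.** *For every fixed $n\ge2$, the bounds (1) hold for all $r\ge1$. They also hold with $\mathcal C_n^r$ in place of $\mathcal T_n^r$.*

*Proof.* The upper bound is Theorem 2. The lower bound is trivial for $n=2$, so let $n\ge3$. Put $L=\lfloor N/d\rfloor+1$, and embed $[L]^d$ in $\mathbb I^n(N)$ by $x\mapsto(x,N-\sum_ix_i)$. Each split polynomial in the first $d$ coordinates is nonnegative on $\mathbb I^n(N)$. By Lemma 1, it defines a valid inequality for $\mathcal T_n^r$. By Theorem 1, a lift of order $K$ gives a split factorization of order $K+1\le2K$.

Proposition 1 gives the exponent $n/4-19$, since $\lfloor d/2\rfloor\ge n/2-1$. Proposition 2 with $k=\lceil\sqrt{37d}\,\rceil$ gives an exponent of at least $n/2-2\sqrt{37n}-39$. This exceeds $n/2-14\sqrt n$ when $n\ge784$. For smaller $n$, the number $n/2-14\sqrt n$ is negative and there is nothing to prove.

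Finally, the values of $\operatorname{sxc}$ for a closed convex cone $\mathcal R$ and its dual differ by at most one. Indeed, by Theorem 1, the dual cone consists of the $M$ for which some $B\in\mathcal S_{K+1}^+$ satisfies the linear equations $\langle M,z\rangle=\langle A(z),B\rangle$ for all $z\in\mathcal R$. □

## 7 An application to integer quadratic programming

In fixed dimension, a rational convex quadratic can be minimized over $[L]^d$ in time polynomial in $\log L$ and the length of its coefficients [KP00]. One may ask whether this can be achieved by a single small semidefinite program in which only the objective changes.

Let $\mathcal R\subseteq\mathbb R^d\times\mathcal S_d$ be a convex set containing $(x,xx^T)$ for all $x\in[L]^d$. Call $\mathcal R$ *exact for convex objectives* if, for all rational $M\succeq0$ and $c$,
$$\inf_{(x,X)\in\mathcal R}\ \langle M,X\rangle+c\cdot x=\min_{x\in[L]^d}\ x^TMx+c\cdot x .$$

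**Corollary 1.** *Fix $d\ge2$ and put $n=d+1$. If $\mathcal R$ is exact for convex objectives, then*
$$\operatorname{sxc}(\mathcal R)\gg L^{\max\{n/4-19,\ n/2-14\sqrt n\}}.$$
*For $d\ge76$ this bound is exponential in $\log L$. Exactness for objectives with $\operatorname{rank}M\le1$ already suffices.*

*Proof.* A split polynomial has quadratic part $M=aa^T$ and is nonnegative on $[L]^d$. By exactness, its linearization is nonnegative on $\mathcal R$. Theorem 1 gives a split factorization, and we apply Propositions 1 and 2 as in the proof of Theorem 3. □

The obstruction comes from integrality. Over the real box, the linear bounds on $x$ and the single constraint $X\succeq xx^T$ are exact for all convex objectives.

## 8 Conclusion and future work

For fixed $n$, the smallest semidefinite description of $\mathcal T_n^r$ has order $r^{n/2+O(\sqrt n)}$ as $r\to\infty$. In terms of Dong's barrier question, the logarithmic barrier of the tensor formulation has parameter $\Theta(r^{n-1})$, while the log-determinant barrier of our lift has parameter $O(r^{(n-1)/2})$. Theorem 3 limits the order of every log-determinant barrier that comes from a lift. It does not exclude efficient barriers of other kinds.

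Several questions remain. We do not know whether the term $14\sqrt n$ can be replaced by a constant. Lifts of polylogarithmic order exist for $n=2$ and do not exist for $n\ge77$, and our results leave the dimensions in between undecided. Finally, the proof uses the exact zeros of the split inequalities. It therefore does not apply as it stands to approximate lifts or to Dong's semidefinite cones $\mathcal{TD}_n^r$.

## References

[BDP15] J. Briët, D. Dadush, and S. Pokutta, *On the existence of 0/1 polytopes with high semidefinite extension complexity*, Math. Program. **153** (2015), 179–199.

[BFMP15] Yu. Bogomolov, S. Fiorini, A. Maksimenko, and K. Pashkovich, *Small extended formulations for cyclic polytopes*, Discrete Comput. Geom. **53** (2015), 809–816.

[BK02] I. M. Bomze and E. de Klerk, *Solving standard quadratic optimization problems via linear, semidefinite and copositive programming*, J. Global Optim. **24** (2002), 163–185.

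[BL14] S. Burer and A. N. Letchford, *Unbounded convex sets for non-convex mixed-integer quadratic programming*, Math. Program. **143** (2014), 231–256.

[Bur09] S. Burer, *On the copositive representation of binary and continuous nonconvex quadratic programs*, Math. Program. **120** (2009), 479–495.

[Cas78] J. W. S. Cassels, *Rational Quadratic Forms*, Academic Press, 1978.

[CHKM92] W. Cook, M. Hartmann, R. Kannan, and C. McDiarmid, *On integer points in polyhedra*, Combinatorica **12** (1992), 27–37.

[dKP02] E. de Klerk and D. V. Pasechnik, *Approximation of the stability number of a graph via copositive programming*, SIAM J. Optim. **12** (2002), 875–892.

[Don13] H. Dong, *Symmetric tensor approximation hierarchies for the completely positive cone*, SIAM J. Optim. **23** (2013), 1850–1866.

[FMP+15] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf, *Exponential lower bounds for polytopes in combinatorial optimization*, J. ACM **62** (2015), Article 17.

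[FSP16] H. Fawzi, J. Saunderson, and P. A. Parrilo, *Sparse sums of squares on finite abelian groups and improved semidefinite lifts*, Math. Program. **160** (2016), 149–191.

[GPT13] J. Gouveia, P. A. Parrilo, and R. R. Thomas, *Lifts of convex sets and cone factorizations*, Math. Oper. Res. **38** (2013), 248–264.

[GRT15] J. Gouveia, R. Z. Robinson, and R. R. Thomas, *Worst-case results for positive semidefinite rank*, Math. Program. **153** (2015), 201–212.

[KL26] P. K. Kothari and A. D. Lin, *Exponential lower bounds on semidefinite programming relaxations for CSPs*, arXiv:2612.02300, 2026.

[KP00] L. Khachiyan and L. Porkolab, *Integer optimization on convex semialgebraic sets*, Discrete Comput. Geom. **23** (2000), 207–224.

[KSZ22] M. Kwan, L. Sauermann, and Y. Zhao, *Extension complexity of low-dimensional polytopes*, Trans. Amer. Math. Soc. **375** (2022); arXiv:2006.08836.

[KW60] J. Kiefer and J. Wolfowitz, *The equivalence of two extremum problems*, Canad. J. Math. **12** (1960), 363–366.

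[LRS15] J. R. Lee, P. Raghavendra, and D. Steurer, *Lower bounds on the size of semidefinite programming relaxations*, Proc. 47th STOC, 2015, 567–576.

[MV73] H. L. Montgomery and R. C. Vaughan, *The large sieve*, Mathematika **20** (1973), 119–134.

[MW52] T. S. Motzkin and W. Wasow, *On the approximation of linear elliptic differential equations by difference equations with positive coefficients*, J. Math. and Phys. **31** (1952), 253–259.

[Ope26] OpenAI, *Exponential PSD rank of positively shifted matching matrices*, preprint, github.com/openai/math, 2026.

[Yan91] M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, J. Comput. System Sci. **43** (1991), 441–466.
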